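# Sublinear-Time Extension of Sparse, Strongly Faithful Discrete Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a variable is added to a learned Bayesian network, a method that relies only on independence tests may have to examine $\Omega(N)$ of the $N$ old variables. We show that this linear cost can be avoided. Suppose that the variables are discrete, that each has a bounded Markov blanket among its predecessors, and that a restricted form of strong faithfulness holds after every arrival. Hidden confounders and nodes of unbounded degree are allowed, but selection bias is not.

From $O(\log^2N)$ samples we maintain, with high probability, the exact skeleton and a record of separations that determines the Markov equivalence class. An update takes worst-case time $O(N^{1-c})$, where $c>0$ depends on the constants in the assumptions, and the space is nearly linear.

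The algorithm comes from an equivalence. Up to a constant factor in the strength of dependence, extending such a network has the same complexity exponent as finding the source of a noisy copy among uniformly random bit strings. Under a stronger faithfulness condition, and without hidden confounders at the time of output, we also obtain sublinear updates in every order of arrival.

## 1 Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and one conditional distribution per node. When some variables are unobserved, the independencies among the others are described by a maximal ancestral graph (MAG) (Richardson & Spirtes, 2002).

The cost of learning these graphs is usually counted in conditional independence (CI) tests. Polynomially many tests suffice for MAGs of bounded degree (Claassen et al., 2013), and for DAGs whose essential graphs have bounded undirected cliques (Franquesa Monés et al., 2026). For MAGs with bounded districts and parent sets, $\Theta(N^2)$ tests are necessary and sufficient (Akbari et al., 2021). The sample-based Ising learners of Bresler (2015) and Klivans & Meka (2017) likewise spend at least linear time per node.

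Kalantari, Greiner & Ramazi (2025) asked how cheaply a learned structure can absorb one more variable, with real-time updates as the goal. They report a bound of $O(NK^m2^d)$ tests, where $d$ is the old maximum degree, $m$ is the degree of the new node, and $m\le K\le N$. They also build networks by repeated extension, and leave the choice of order open. The factor $N$ appears unavoidable, since the old graph need not say where the new variable belongs.

We remove this linear cost and identify the problem that governs the remaining one. We assume that variables have at most $q$ values, that each has at most $w$ Markov blanket members when it arrives, and that certain local dependencies have strength at least $\lambda$. For constant $q,w,\lambda$ we prove the following.

1. **Extension takes sublinear time** (Theorem 2). The exact structure is maintained in worst-case time $O(N^{1-c})$ per variable, with $c=c(q,w,\lambda)>0$. To our knowledge, no sublinear bound was known.
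2. **Extension is equivalent to search in random data** (Theorems 1 and 4). Any data structure that finds a planted neighbor among random strings gives an extension algorithm, and conversely. In this sense the network with no edges is already the hardest one to extend.

The old network is what makes the reduction work. It turns dependent data columns into exactly independent uniform strings, without any knowledge of the parameters.

We also treat iterative learning in an arbitrary order (Theorem 3). There the bound $w$ is dropped, the dependence condition is required for larger conditioning sets, and the output is exact whenever the current variables have a DAG that satisfies it.

Several ingredients are borrowed. Hashing for correlated strings goes back to Paturi et al. (1995) and Indyk & Motwani (1998), and Dhillon et al. (2011) used near-neighbor search for greedy feature selection. Bresler (2015) observed that learning a single edge is the light bulb problem, the offline form of our search problem, which Valiant (2015) solved in subquadratic time. Our converse is the online version of that observation, and Section 3.3 uses Bresler's entropy argument. The uniform bits come from a conditional version of the trick of von Neumann (1951).

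## 2 Background

Let $P$ be Markov to a DAG $\mathcal D$ whose nodes are $X_1,\dots,X_N$ and possibly some hidden variables. Each $X_i$ takes values in $[q]$, where $q\ge2$. Write $\mathcal X_n=\{X_1,\dots,X_n\}$.

The MAG $\mathcal G_n$ has node set $\mathcal X_n$. Two nodes are adjacent if no set of other nodes in $\mathcal X_n$ d-separates them in $\mathcal D$. The edge between $A$ and $B$ has a tail at $A$ if $A$ is an ancestor of $B$ in $\mathcal D$, and an arrowhead otherwise. It follows that, for $t\le n$, every edge of $\mathcal G_n$ within $\mathcal X_t$ is an edge of $\mathcal G_t$ with the same marks.

A *collider path* is a path whose interior nodes are all colliders. A single edge counts as one. The *augmented graph* of a mixed graph joins two nodes whenever a collider path connects them.

**Lemma 1** *(Richardson & Spirtes, 2002)* *For disjoint $\mathcal A,\mathcal B,Z\subseteq\mathcal X_n$, the following are equivalent:*

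1. *$Z$ d-separates $\mathcal A$ and $\mathcal B$ in $\mathcal D$.*
2. *$Z$ m-separates them in $\mathcal G_n$.*
3. *$Z$ disconnects them in the augmented graph of the subgraph of $\mathcal G_n$ induced by the ancestors $\mathrm{An}(\mathcal A\cup\mathcal B\cup Z)$.*

Call $A,C_1,\dots,C_k,V,B$ a *deciding path* for $V$ if $A$ and $B$ are non-adjacent and each $C_i$ is both a collider on the path and a parent of $B$. For $k=0$ this is an unshielded triple, and for $k\ge1$ it is a discriminating path.

A *separation record* assigns a set $\mathrm{Sep}(A,B)$ to each non-adjacent pair. It is *correct* if, on every deciding path, $V$ is a non-collider exactly when $V\in\mathrm{Sep}(A,B)$.

**Lemma 2** *(Based on Zhang, 2008)* *Given the skeleton of a MAG and a correct separation record, the FCI orientation rules return its maximally informative partial ancestral graph. They use no further data.*

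We measure conditional dependence by
$$\nu(A;B\mid Z)=\sum_{a,b,z}\bigl|P(a,b,z)-P(a,z)P(b\mid z)\bigr|.$$
It vanishes exactly under conditional independence. Pinsker's inequality gives $I(A;B\mid Z)\ge\nu(A;B\mid Z)^2/2$, with information in nats.

**Lemma 3** *For single variables $A,B$, let $\hat\nu$ be computed from the empirical distribution of $k$ independent samples. Then*
$$\Pr\bigl(|\hat\nu-\nu|\ge\eta\bigr)\le 2^{q^{|Z|+2}}e^{-k\eta^2/32}.$$

*Proof.* Let $Q$ be the empirical distribution of $(A,B,Z)$, and let $\epsilon$ be its $\ell_1$ distance from the true one. We have
$$Q(z)|P(b\mid z)-Q(b\mid z)|\le|Q(z)-P(z)|P(b\mid z)+|P(b,z)-Q(b,z)|.$$
Hence $P(a,z)P(b\mid z)$ and $Q(a,z)Q(b\mid z)$ are within $3\epsilon$ in $\ell_1$, and $|\hat\nu-\nu|\le4\epsilon$. If $\epsilon\ge\eta/4$, the probability of some event is overestimated by at least $\eta/8$. Apply Hoeffding's inequality to every event. $\square$

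## 3 Extendable Learning

Let $S_n$ be the set of nodes joined to $X_n$ by a collider path in $\mathcal G_n$. This is the Markov blanket of $X_n$ when it arrives. By Lemma 1,
$$X_n\perp\mathcal X_{n-1}\setminus S_n\mid S_n.\tag{1}$$

**Definition 1 (width)** The sequence has *width* $w\ge1$ if $|S_n|\le w$ for all $n$.

**Definition 2 (margin)** A path with endpoints outside $Z$ is *$Z$-short* if all its colliders lie in $Z$ and it has at most one interior non-collider, which lies outside $Z$. The sequence has *margin* $\lambda\in(0,1]$ if $\nu(A;B\mid Z)\ge\lambda$ whenever, for some $n$, we have $Z\subseteq\mathcal X_n$, $|Z|\le2w$, and a $Z$-short path joins $A$ and $B$ in $\mathcal G_n$.

Every $Z$-short path is active given $Z$. The margin is therefore a restricted form of strong faithfulness (compare Uhler et al., 2013). It allows dependence to fade along chains, and it allows hubs. For example, take a uniform bit followed by any number of independent noisy copies of it, each flipped with probability $1/4$. This sequence has width 1 and a constant margin.

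**Problem 1** *The columns of a table of independent samples from $P$ arrive in the order $X_1,\dots,X_N$. The sequence has width $w$ and margin $\lambda$. With probability at least $1-1/N$, after every arrival $n$, hold the adjacency lists of $\mathcal G_n$ and a correct separation record whose entries can be read in constant time.*

By Lemma 2, this output determines the equivalence class. We do not ask for all edge marks to be written out, because one arrival can force $\Omega(N)$ of them to change.

The numbers $N,q,w,\lambda$ are known, and $O(\cdot)$ hides dependence on the last three. We use a randomized RAM with $O(\log N)$-bit words and initially zero memory.

Bounded width is automatic when the learned structure is a sparse DAG at every step.

**Proposition 1** *If every $\mathcal G_n$ is Markov equivalent to a DAG of in-degree at most $d$, where $d\ge1$, then the sequence has width $d(d+2)$.*

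*Proof.* A node lies in $S_n$ exactly when the remaining nodes fail to separate it from $X_n$. So $S_n$ is also the blanket of $X_n$ in the equivalent DAG. Two children of $X_n$ in that DAG cannot be separated without $X_n$. The children therefore form a clique in $\mathcal G_{n-1}$, and there are at most $d+1$ of them. Each contributes itself and at most $d-1$ other parents, and $X_n$ has at most $d$ parents. $\square$

A *test* of $(A;B\mid Z)$ computes $\hat\nu$ on a fixed set of $O(\log N)$ rows. It is *positive* if $\hat\nu>\lambda/2$, and *negative* otherwise. For any constant bound on $|Z|$, Lemma 3 and a union bound show that, with probability at least $1-1/(2N)$, all tests satisfy
$$\text{positive}\ \Rightarrow\ \nu>\lambda/4,\qquad\text{negative}\ \Rightarrow\ \nu\le3\lambda/4.\tag{2}$$

### 3.1 Constraint-Based Update

Write $Y=X_n$ and $F=S_n\cup\{Y\}$. We first show that, once $S_n$ is known, the whole update takes place inside $F$.

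Part (a) of the next lemma is known (Pellet & Elisseeff, 2008). Part (b) takes the place of Lemma 3 of Kalantari et al. (2025). It also covers a case that their list omits: in $X_1\to W\leftarrow Y\to X_2$ with $W\to V\to X_2$, hiding $Y$ makes $X_1$ and $X_2$ adjacent.

**Lemma 4** *(a) If $A\in S_n$ is not adjacent to $Y$ in $\mathcal G_n$, then a subset of $F$ separates them.*

*(b) If $A$ and $B$ are adjacent in $\mathcal G_{n-1}$ but not in $\mathcal G_n$, then $A,B\in S_n$ and a subset of $F$ separates them.*

*Proof.* Let $A,B$ be non-adjacent in $\mathcal G_n$, and let $\mathcal H$ be the augmented graph on $\mathrm{An}(\{A,B\})$. Some set $Z$ separates $A$ and $B$. They are thus non-adjacent in the augmented graph on $\mathrm{An}(\{A,B\}\cup Z)$, and so also in $\mathcal H$. By Lemma 1, the set of $\mathcal H$-neighbors of either node separates them. Taking $B=Y$ proves (a).

In (b), every separating set contains $Y$. So $Y$ is an $\mathcal H$-neighbor of both $A$ and $B$, which gives $A,B\in S_n$. By symmetry, assume that $B$ is not an ancestor of $A$. Then $B$ has no child in $\mathrm{An}(\{A,B\})$, so every edge at $B$ within that set has an arrowhead at $B$.

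Let $V\ne Y$ be an $\mathcal H$-neighbor of $B$. Joining the collider paths from $Y$ to $B$ and from $B$ to $V$ gives a walk whose interior nodes are all colliders. Removing its cycles leaves a collider path, so $V\in S_n$. The $\mathcal H$-neighbors of $B$ therefore form a separating subset of $F$. $\square$

A negative test need not identify a true separating set, because a weak dependence may remain. The next lemma shows that this does no harm, even after later arrivals.

**Lemma 5** *Let $A,B$ be non-adjacent in $\mathcal G_t$. Let $Z\subseteq\mathcal X_t\setminus\{A,B\}$ satisfy $|Z|\le2w$ and $\nu(A;B\mid Z)<\lambda$. Then $\mathrm{Sep}(A,B)=Z$ is correct in $\mathcal G_n$ for every $n\ge t$.*

*Proof.* Take a deciding path $A,C_1,\dots,C_k,V,B$ in $\mathcal G_n$, and any set $Z'$ that avoids $A$ and $B$.

- If $C_i$ is the first of $C_1,\dots,C_k$ outside $Z'$, then $A,C_1,\dots,C_i,B$ is $Z'$-short.
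- If all $C_i$ lie in $Z'$ but $Z'$ gives the wrong answer for $V$, then the whole path is $Z'$-short.

Apply this first to a true separating set inside $\mathcal X_t$. It follows that all $C_i$ lie in $\mathcal X_t$, and that $V$ does too if it is a non-collider. So if $V\notin\mathcal X_t$, then $V$ is a collider outside $Z$, as required.

Otherwise all the paths above are present in $\mathcal G_t$ with the same marks. By the margin, none of them is $Z$-short. Hence $Z$ gives the right answer. $\square$

### 3.2 Search-Based Approach

It remains to find $S_n$ without visiting all the old variables. We reduce this task to the following one.

**Problem 2 (planted neighbor with correlation $\tau$)** *Up to $N$ independent uniform strings in $\{\pm1\}^m$ are inserted one at a time. A query is a copy of the $j$th string, with each bit flipped independently with probability $(1-\tau)/2$. For every number of insertions and every $j$, return $j$ with probability at least $1/2$.*

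A *solver* chooses the length $m=m(N)\le N^{O(1)}$. Its insertion time $t_{\rm ins}$, query time $t_{\rm qry}$ and space are worst-case bounds over all inputs. We may assume that queries leave its state unchanged, since their writes can be undone.

The stored blankets help in two ways. First, conditioning on them leaves few variables that depend noticeably on $Y$.

**Lemma 6** *Let $T\subseteq\mathcal X_{n-1}$ with $|T|<w$. At most $\kappa=32w\ln q/\lambda^2$ variables $X_j\in\mathcal X_{n-1}\setminus T$ satisfy $\nu(Y;X_j\mid T\cup S_j)>\lambda/4$.*

*Proof.* Put $U=(Y,T)$. By the chain rule and (1),
$$I(Y;X_j\mid T,S_j)\le I(U;X_j\mid S_j)\le I(U,\mathcal X_{j-1};X_j\mid S_j)=I(U;X_j\mid\mathcal X_{j-1}).$$
The right side sums over $j<n$ to $I(U;\mathcal X_{n-1})\le w\ln q$. Each variable counted in the lemma contributes more than $\lambda^2/32$. $\square$

Second, the blankets turn the data into random strings. Set
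$$\tau=\frac{\lambda}{4q^{2w+1}},\qquad h=\Bigl\lceil\frac1{2\tau}\Bigr\rceil.\tag{3}$$
Pad each $S_j$ with constants so that it takes values in $[q]^w$. Reserve $m$ disjoint blocks of rows. Each block has a *main* row, a *control* row and $h$ *spare* rows, and supplies one bit of each string below.

**Stored strings.** Fix $(s,x)\in[q]^w\times[q]$. The string $\beta_j=\beta_j^{s,x}$ is defined block by block. If $S_j=s$ in the main row and in some spare row, take the first such spare row and compute
$$\mathbf 1[X_j=x\text{ in the main row}]-\mathbf 1[X_j=x\text{ in that spare row}].$$
Otherwise take $0$. Replace every $0$ by a fresh fair sign.

**Query strings.** Given $U=(Y,T)$, a value $u$ and a number $\theta\in[-1,1]$, compute in each block
$$\mathbf 1[U=u\text{ in the main row}]-\mathbf 1[U=u\text{ in the control row}].$$
Replace every $0$ by a fresh fair sign. Then multiply each bit by an independent sign of mean $\theta$, and call the result $\alpha$.

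**The index.** Assign every variable independently and uniformly to one of $100m$ groups. Keep one solver for each group and each pair $(s,x)$. To *store* $X_j$, insert each $\beta_j^{s,x}$ into the corresponding solver of its group. To *search* with $T$, query every solver with the string $\alpha$ for every $u$ and every $\theta\in\{i/(10m):|i|\le10m\}$, and collect the answers. A search makes $O(m^2)$ queries.

**Lemma 7** *For fixed $(s,x)$, the strings $\beta_1,\beta_2,\dots$ are independent and uniform.*

*Proof.* Condition on the columns of $\mathcal X_{j-1}$ and on the coins used for them. This fixes $\beta_1,\dots,\beta_{j-1}$ and the rows used for $\beta_j$. By (1), the entries of column $j$ are now independent, and those in rows with $S_j=s$ have the same law. Each difference of indicators is therefore symmetric about $0$, and different blocks are independent. $\square$

A query may still depend on many stored strings, and its correlation with the wanted one is unknown. The groups deal with the first difficulty, and the grid of values $\theta$ deals with the second.

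**Lemma 8** *Suppose that $X_1,\dots,X_{n-1}$ are stored using their true sets $S_i$. Fix $T\subseteq\mathcal X_{n-1}$ with $|T|<w$, and fix $X_j\in\mathcal X_{n-1}\setminus T$ with $\nu(Y;X_j\mid T\cup S_j)\ge\lambda$. A search with $T$ returns $X_j$ with probability at least $2/5$.*

*Proof.* *Step 1: some query is correlated with a string of $X_j$.* Let
$$\delta(u,x,s)=P(u,x,s)-P(u,s)P(x\mid s),$$
where $u,x,s$ are values of $U,X_j,S_j$. The triangle inequality gives
$$\lambda\le\nu(U;X_j\mid S_j)+\nu(T;X_j\mid S_j)\le2\nu(U;X_j\mid S_j)=2\sum_{u,x,s}|\delta(u,x,s)|.$$
There are at most $q^{2w+1}$ terms, so some term has $|\delta|\ge2\tau$. Fix this $(u,x,s)$.

Since $P(s)\ge|\delta|\ge2\tau$, some spare row of a block has $S_j=s$ with probability $f\ge1-1/e$. Given the main and control rows, a bit of $\beta_j$ has mean
$$f\cdot\mathbf 1[S_j=s]\bigl(\mathbf 1[X_j=x]-P(x\mid s)\bigr),$$
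evaluated at the main row. Corresponding bits of $\alpha$ and $\beta_j$ are therefore unbiased with correlation $\theta f\delta$. These pairs of bits are independent across blocks.

We have $\tau\le|f\delta|\le1$, so some grid value gives $|\theta f\delta-\tau|\le1/(20m)$. Fix it. The law of two unbiased signs is determined by their correlation. Hence $(\beta_j,\alpha)$ is within total variation distance $1/40$ of a uniform string paired with its noisy copy from Problem 2.

*Step 2: the rest of the group is almost independent of this pair.* For $i<n$ with $i\ne j$, let $c_i=I(\alpha;\beta_i\mid\beta_j,\beta_{<i})$. The chain rule gives $\sum_ic_i\le H(\alpha)\le m\ln2$.

Fix the grouping, and let $J$ index the other stored members of the group of $X_j$. By Lemma 7, for $i\in J$,
$$I(\alpha;\beta_i\mid\beta_j,\beta_{J\cap[i-1]})=I(\alpha,\beta_j,\beta_{J\cap[i-1]};\beta_i)\le I(\alpha,\beta_j,\beta_{<i};\beta_i)=c_i.$$
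Summing over $i\in J$ gives
$$I(\beta_J;\alpha,\beta_j)=I(\beta_J;\alpha\mid\beta_j)\le\sum_{i\in J}c_i.$$
Averaged over the grouping, the right side is at most $(\ln2)/100$. By the inequalities of Pinsker and Jensen, replacing $\beta_J$ with fresh uniform strings changes the joint law by at most $\sqrt{(\ln2)/200}<0.06$ in average total variation distance.

*Step 3.* The input to the solver for this group and this $(s,x)$ is thus within average distance $0.085$ of an instance of Problem 2. That solver returns $X_j$ with probability at least $0.5-0.085>2/5$. $\square$

The algorithm keeps $R=O(\log N)$ independent copies of the index, on disjoint sets of rows.

---

**Algorithm 1:** The Indexed Extension Algorithm

**Input:** The column of $Y=X_n$, the indexes, and the current skeleton and record.
**Output:** The skeleton of $\mathcal G_n$ and its record.

1. Set $\mathcal T_0=\{\emptyset\}$. For $\ell=0,\dots,w-1$:
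   - For each $T\in\mathcal T_\ell$, search all indexes with $T$. Let $L(T)$ consist of the returned $X_j\notin T$ whose test $(Y;X_j\mid T\cup S_j)$ is positive, keeping at most $\kappa$ of them.
   - Set $\mathcal T_{\ell+1}=\{T\cup\{V\}:T\in\mathcal T_\ell,\ V\in L(T)\}$.
2. Let $C$ be the union of the lists. Set $S_n$ to a smallest $S\subseteq C$ with $|S|\le w$ such that $(Y;V\mid S)$ is negative for all $V\in C\setminus S$. Use $\emptyset$ if there is none.
3. Join $Y$ to every node of $S_n$. For all other earlier nodes $V$, the entry $\mathrm{Sep}(Y,V)$ is implicitly $S_n$.
4. For each edge $A-B$ inside $F=S_n\cup\{Y\}$, test all $Z\subseteq F\setminus\{A,B\}$. At the first negative test, delete the edge and set $\mathrm{Sep}(A,B)=Z$.
5. Store $Y$ in all indexes.

---

**Theorem 1** *Given any solver for Problem 2 with the correlation $\tau$ in (3), Algorithm 1 solves Problem 1 from $O(m\log N)$ samples. Its worst-case time per arrival is*
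$$O\bigl(t_{\rm ins}\log N+m^2\log N\,(t_{\rm qry}+m+\log N)\bigr),$$
*and it keeps $O(m\log N)$ copies of the solver.*

*Proof.* Consider the ideal indexes built from the true sets $S_i$, with the same rows and coins as in the algorithm. At most $2^wN^2$ triples $(n,T,j)$ with $T\subseteq S_n$ satisfy the hypothesis of Lemma 8. Each is missed by all $R$ copies with probability at most $(3/5)^R$. So with probability at least $1-1/N$, none is missed and (2) holds.

On this event we use induction on $n$. The earlier blankets are correct, so the actual indexes are the ideal ones. By (2) and Lemma 6, no list is truncated.

*Step 1 finds every member of $S_n$.* Let $Y,V_1,\dots,V_\ell$ be a collider path. All $V_i$ lie in $S_n$, so $\ell\le w$. Suppose that $T=\{V_1,\dots,V_i\}\in\mathcal T_i$ with $i<\ell$, and write $V_{i+1}=X_j$. The segment from $Y$ to $X_j$ is $(T\cup S_j)$-short, so the margin gives $\nu(Y;X_j\mid T\cup S_j)\ge\lambda$. Hence $X_j$ is returned, its test is positive, and $X_j\in L(T)$. Induction on $i$ gives $S_n\subseteq C$.

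*Step 2 returns $S_n$.* The true blanket qualifies by (1) and (2). Suppose that $S$ omits one of its members. Follow a collider path from $Y$ toward that member, and stop at the first node $V\ne Y$ outside $S$. Then $V\in C\setminus S$ and the segment is $S$-short, so $S$ does not qualify. Every qualifying set therefore contains the true blanket.

*Steps 3 and 4 give the correct output.* Old non-adjacent pairs stay non-adjacent, and all neighbors of $Y$ lie in $S_n$. By Lemma 4, Step 4 deletes every remaining false edge. By the margin, it deletes no true edge. Lemma 5 shows that all entries of the record are correct, including the implicit ones.

There are $O(1)$ sets $T$. Each causes $O(m^2R)$ queries, and each query needs one string and at most one test. Steps 2 to 4 use $O(1)$ tests, and Step 5 uses $O(R)$ insertions. Each edge and each explicit entry is kept with its later endpoint, which holds at most $w$ of them, together with pointers into doubly linked adjacency lists. Lookups and deletions thus take constant time. $\square$

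We now supply a standard hashing solver.

**Theorem 2** *For constant alphabet size $q$, width $w$ and margin $\lambda$, Problem 1 can be solved with $O(\log^2N)$ samples, $O(N\log^2N)$ space, and worst-case time*
$$O\bigl(N^{1-\tau^2/8}\log^4N\bigr)$$
*per arrival, where $\tau=\lambda/(4q^{2w+1})$.*

*Proof.* We may assume that $N$ is large. Let $k=\lceil\log_2N\rceil$ and $m=k+\lceil16\ln N/\tau^2\rceil$. To insert a string, put it in the bucket named by its first $k$ bits.

On a query, enumerate the buckets whose names have empirical correlation at least $\tau/2$ with the first $k$ query bits. These names form a Hamming ball. By Hoeffding's inequality:

- The ball has at most $2^ke^{-k\tau^2/8}\le2N^{1-\tau^2/8}$ elements.
- It contains the name of the planted string with probability $1-o(1)$.
- Its buckets hold at most $N^{1-\tau^2/8}$ other strings in expectation.

Examine at most $10N^{1-\tau^2/8}+1$ strings from these buckets. Return the first whose correlation with the query on the remaining bits is at least $\tau/2$. This check misclassifies any given string with probability at most $N^{-2}$. By Markov's inequality, the solver succeeds with probability at least $0.9-o(1)$.

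It uses $O(N)$ words, with $t_{\rm ins}=O(\log N)$ and $t_{\rm qry}=O(N^{1-\tau^2/8}\log N)$. Apply Theorem 1. $\square$

The index uses only two facts about the old sets $S_j$: their size and property (1). It can therefore be built in nearly linear time from any given Bayesian network of in-degree at most $w$ for the old distribution. If the old skeleton and separating sets are also given, a single extension needs the width and margin conditions only for the new step.

### 3.3 Iterative Structure Learning Approach

In an arbitrary order, the intermediate marginals can be dense even when the final network is sparse. A stronger margin condition removes the dependence on the order.

Let $K=\lceil32\ln q/\lambda^2\rceil$. Call a step $n$ *good* if the marginal on $\mathcal X_n$ is Markov to a DAG $\mathcal D_n$ on $\mathcal X_n$ with the following property. Whenever $Z\subseteq\mathcal X_n$, $|Z|\le K$, and a $Z$-short path of at most two edges joins $A$ and $B$ in $\mathcal D_n$, we have $\nu(A;B\mid Z)\ge\lambda$. Nothing is assumed about the other steps.

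Each variable $V$ keeps a set $T_V$, initially empty. A routine $\mathrm{Find}(Y,T)$ either returns an earlier $V\notin T$ with a positive test $(Y;V\mid T)$, or reports "none". It must return a variable whenever some earlier $V$ has $\nu(Y;V\mid T)\ge\lambda$.

---

**Algorithm 2:** The Order-Free Iterative Algorithm

**Input:** The column of a new variable $Y$.
**Output:** A skeleton with marked immoralities.

1. While $\mathrm{Find}(Y,T_Y)$ returns a variable, add it to $T_Y$.
2. For each $V\in T_Y$, add $Y$ to $T_V$ if $(V;Y\mid T_V)$ is positive.
3. Declare $A$ and $B$ adjacent if $A\in T_B$, $B\in T_A$, and $(A;B\mid Z)$ is positive for all $Z\subseteq T_A\setminus\{B\}$ and all $Z\subseteq T_B\setminus\{A\}$.
4. Mark an unshielded triple $A-V-B$ as an immorality if some such $Z$ omits $V$ and gives a negative test.

---

**Theorem 3** *Let $c=\lambda^2/(4096\ln q)$. In every order of arrival, Algorithm 2 can be run on $O(\log^2N)$ samples in worst-case time $O(N^{1-c}\log^2N)$ per arrival. With probability at least $1-1/N$, it holds the skeleton and immoralities of $\mathcal D_n$ at every good step $n$.*

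*Proof.* Assume (2) for $|Z|\le K$. Each addition to $T_V$ lowers $H(V\mid T_V)\le\ln q$ by more than $\lambda^2/32$. Hence $|T_V|<K$, and we may impose this as a cap. The graph of pairs that contain each other in their sets then has degree below $K$. An arrival changes at most $K$ sets, so Steps 3 and 4 revisit only $O(1)$ edges and triples.

*Implementing Find.* Again assume that $N$ is large. Take a pilot block of $\lfloor\frac12\log_qN\rfloor$ rows, and bucket the variables by their values on it. There are at most $\sqrt N$ buckets. The pilot estimate of $\nu(Y;V\mid T)$ depends on $V$ only through its bucket. By Lemma 3, it errs by $\lambda/8$ or more with probability at most $\zeta=O(N^{-c})$.

Compute the estimate once per bucket, and open the buckets where it is at least $7\lambda/8$. Test up to $\lfloor4N\zeta\rfloor+1$ of their members, and return the first positive one.

Suppose that some $V$ has $\nu\ge\lambda$. With probability at least $3/4-\zeta\ge1/2$, its bucket is open and the open buckets hold at most $4N\zeta$ variables with $\nu\le3\lambda/4$. By (2), a positive test is then found. Using $O(\log N)$ independent pilot blocks makes this hold for all $O(N^{K+1})$ pairs $(Y,T)$ with probability at least $1-1/(2N)$. A call costs $O(N^{1-c}\log^2N)$.

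*Correctness.* Let $n$ be good, and let $V-Y$ be an edge of $\mathcal D_n$ whose later endpoint is $Y$. All conditioning sets used so far lie in $\mathcal X_n$. Step 1 for $Y$ therefore cannot end before $V\in T_Y$, and Step 2 then puts $Y$ in $T_V$.

Each $T_A$ thus contains all neighbors of $A$, and in particular its parents. True edges pass Step 3. A non-adjacent pair is separated by the parents of one of its members, so it fails Step 3. If the middle node of an unshielded triple is a collider, it lies outside this parent set, and Step 4 marks it. If it is a non-collider, the triple is $Z$-short for every $Z$ that omits it, and Step 4 does not mark it. $\square$

## 4 Lower Bounds

The speedup cannot be obtained from CI tests alone.

**Proposition 2** *Suppose that the $N$ old variables are known to be independent, and that $Y$ has one parent. An algorithm that learns about $Y$ only through a CI oracle, and finds this parent with probability at least $1/2$, must involve at least $N/2-1$ old variables in its tests in the worst case.*

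*Proof.* Choose the parent uniformly and fix the algorithm's coins. Every answer is "independent" until a test involves the parent. An algorithm that involves at most $r$ old variables therefore succeeds with probability at most $(r+1)/N$. $\square$

For unrestricted algorithms, Problem 2 is the obstacle. Let $\rho_{\rm ext}(q,w,\lambda)$ be the infimum of the exponents $\rho$ for which Problem 1 can be solved with $N^{o(1)}$ samples in time $O(N^\rho)$ per arrival. Let $\rho_{\rm nn}(\tau)$ be the corresponding infimum for Problem 2, with $m=N^{o(1)}$ and time $O(N^\rho)$ per operation.

**Theorem 4** *For all $q\ge2$, $w\ge1$ and $\lambda\in(0,1]$,*
$$\rho_{\rm nn}(\lambda)\ \le\ \rho_{\rm ext}(q,w,\lambda)\ \le\ \rho_{\rm nn}\!\left(\frac{\lambda}{4q^{2w+1}}\right)\ <\ 1.$$

*Proof.* The second inequality is Theorem 1, and the third follows from the solver in the proof of Theorem 2.

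For the first, read the strings of Problem 2 as columns of independent uniform bits. Read the query as the column of a new variable $Y$ whose only parent is $X_j$. This sequence has at most $N+1$ variables and width 1. Its only edge satisfies $\nu(Y;X_j\mid Z)=\lambda$ for every $Z$, so its margin is $\lambda$. To insert a string, run an update. To answer a query, run an update, read the neighbor of $Y$, and undo the writes. $\square$

In particular, an exponent below 1 that works for all constant $q,w,\lambda$ exists if and only if one exists for the planted neighbor problem at all constant correlations. We do not decide whether it does. Andoni et al. (2017) rule it out for a broad class of hashing-based solvers.

## 5 Conclusion

For discrete variables with bounded width and a constant margin, a new variable can be placed in a learned network while most old variables are never examined. The old structure converts the search for its Markov blanket into a search among random strings, and every structural change then occurs inside that blanket. The reduction runs in both directions, so progress on either problem transfers to the other. Under a margin condition for larger conditioning sets, iterative learning of a DAG has sublinear updates in every order.

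These results are asymptotic. The proved savings in the exponent are small for realistic parameters, and we report no experiments. It remains open whether the loss $q^{2w+1}$ in the reduction can be removed, and whether the results extend to selection bias or continuous variables.
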